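# Horizon-Free Variance-Reduced Policy Gradient without a Critic

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy gradient methods that learn no critic pay polynomially for the horizon $H$ if they explore in action space, and for the number $d$ of policy parameters if they explore in parameter space. We show that both costs can be avoided at once. Consider a discounted MDP whose transition distributions are dominated by one unknown measure of mass $C$, as in every MDP of rank $C$. For any policy class with a bounded Lipschitz score, we find an $\epsilon$-approximate stationary point of the normalized performance function within $\tilde O(C^5/\epsilon^{5/2})$ trajectories. This bound is polylogarithmic in $H$. It does not depend on $d$, the numbers of states and actions, a mixing time, or the variance of importance weights. The algorithm needs no value function class, features or resets. In contrast, every algorithm that executes only policies from the class needs $\Omega(\min\{d,\sqrt H\})$ trajectories, already for $C=4$ and constant $\epsilon$. The analysis rests on (i) an $O(C\log H)$ bound on the total absolute advantage along a trajectory, which lets us recover the gradient by compressed sensing; and (ii) a variance reduction step that extrapolates between policies instead of reweighting trajectories. We also prove that the exponent $5/2$ cannot be lowered below $2$, and that the domination assumption cannot be dropped.

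## 1 INTRODUCTION

Policy gradient methods (Williams, 1992; Sutton et al., 2000; Baxter and Bartlett, 2001) solve reinforcement learning (RL) problems by gradient ascent on the performance $J(\theta)$ of a parameterized policy. They require only a differentiable policy and the ability to run it. Since $J$ is usually not concave, the standard goal is a point with $\mathbb E\|\nabla J(\theta)\|^2\le\epsilon$, and the standard cost is the number of sampled trajectories.

Plain stochastic gradient (SG) methods reach this goal with $O(1/\epsilon^2)$ trajectories. Papini et al. (2018) introduced the variance-reduced method SVRPG, and Xu et al. (2019) proved that it needs only $O(1/\epsilon^{5/3})$. Their key lemma bounds the variance of the importance weight between two policies by $O(H^2(W+1))$ times the squared parameter distance. Here $H$ is the horizon and $W$ is an assumed uniform bound on that variance. They closed by asking whether policy gradient admits a better sample complexity. Later work lowered the exponent to $3/2$ (Shen et al., 2019; Xu et al., 2020), obtained this exponent by importance sampling without $W$ (Paczolay et al., 2024), and reached exponent $1$ by reusing trajectories (Montenegro et al., 2026).

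All of these bounds remain polynomial in $H$ after the return is normalized to $[0,1]$. The cause is credit assignment: one outcome is attributed to $H$ independent random actions. Perturbing the parameters once per episode (Sehnke et al., 2010) replaces the $H$ actions by $d$ coordinates, and so trades one large factor for another (Vemula et al., 2019). The usual remedy is a critic, whose guarantees require a function class known to represent the values. This raises the following question:

*Can policy gradient avoid a polynomial dependence on both the horizon and the dimension, without a critic?*

We show that it can whenever all transition distributions are dominated by a single measure of bounded mass $C$. This covers low-rank MDPs with unknown features and block MDPs with unknown decoders. Our algorithm needs $\tilde O(C^5/\epsilon^{5/2})$ trajectories, with only logarithmic factors in $H$ and no dependence on $d$. We also prove that no algorithm confined to executing the policies $\pi_\theta$ has such a guarantee. The improvement in $H$ is therefore exponential over all the methods above, however they are tuned or analyzed.

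Two ideas drive the result.

(i) The expected sum of absolute advantages along a trajectory is $O(C\log H)$, although a general bounded martingale can have total variation of order $\sqrt H$ (Mertens and Zamir, 1977). Hence the gradient is close to a small multiple of the symmetric convex hull of the observed score vectors. Each trajectory of a slightly tilted policy gives one random linear measurement of the gradient, and few measurements suffice to locate it in that hull.

(ii) The same bound makes the gradient analytic along lines in policy space, with a radius that is nearly independent of $H$. We can then estimate the difference of two nearby gradients by extrapolating far beyond both policies. The error is proportional to the parameter distance, as in the lemma of Xu et al. (2019), but no trajectory is reweighted.

**Notation** We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\|f\|_\infty$ for the supremum of $\|f(\cdot)\|$. We let $[n]=\{1,\dots,n\}$. The notation $\tilde O$ hides polylogarithmic factors in $H$, $C$, $1/\epsilon$ and the score bound $G$, and never hides $d$. In an angle, $\pi$ is the usual constant; elsewhere it is a policy. KL and TV denote the Kullback–Leibler divergence and the total variation distance.

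## 2 ADDITIONAL RELATED WORK

Jiang and Agarwal (2018) asked whether long horizons make RL harder once returns are normalized. Horizon-free bounds are now known for tabular MDPs (Zhang et al., 2022; Zhou et al., 2026) and for linear MDPs with known features (Zhang et al., 2024). These works find globally optimal policies, but they estimate transitions or values in a known representation. Marginalized importance sampling (Liu et al., 2018) likewise needs a class of density ratios. For finite chains, it is known that a multiplicative perturbation of the transitions has an effect governed by the number of states rather than the horizon (O'Cinneide, 1993; Zhang et al., 2022). Proposition 5.3 is a counterpart for general state spaces. Our structural assumption is known as pushforward concentrability or coverability (Xie and Jiang, 2021; Amortila et al., 2024).

The $\Omega(1/\epsilon^{3/2})$ lower bounds of Arjevani et al. (2023) and Paczolay et al. (2024) hold in oracle models. Cesani et al. (2026) obtain the optimal accuracy dependence under gradient domination, up to logarithmic factors and powers of the horizon. Our lower bounds let the learner observe whole trajectories. They hide a latent state behind a large observation space, as in Sekhari et al. (2021).

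Several components of our algorithm have precedents:

- Exploration noise that depends on the state and is fixed for an episode is due to Rückstieß et al. (2008).
- Wang et al. (2018) estimate gradients by sparse recovery, assuming sparsity in a known basis.
- Plan et al. (2017) analyze a linear estimate followed by a projection.
- High-order difference schemes for derivative-free optimization go back to Polyak and Tsybakov (1990).
- Nested and tree-shaped variance reduction appear in Zhou et al. (2018) and Asi et al. (2021).

We assume neither sparsity nor high-order smoothness. Both are derived from the Markov structure.

## 3 PRELIMINARIES

**Markov Decision Process:** An MDP has standard Borel state and action spaces $\mathcal S$ and $\mathcal A$, a transition kernel $P$, a reward $r:\mathcal S\times\mathcal A\to[0,1]$, an initial distribution $\rho$, and a discount factor $\gamma\in[1/2,1)$. The horizon is $H=1/(1-\gamma)$. Policies are stationary unless stated otherwise.

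A trajectory $(s_0,a_0,\dots,s_T,a_T)$ starts from $\rho$ and stops at an independent time $T$ with $\mathbb P(T\ge h)=\gamma^h$. Its expected length is $H$. The normalized performance of a policy $\pi$ is
$$J(\pi)=\frac1H\,\mathbb E_\pi\sum_{h\ge0}\gamma^h r(s_h,a_h)=\mathbb E_\pi\, r(s_T,a_T)\in[0,1].$$
The value and advantage functions are
$$V^\pi(s)=\mathbb E_\pi\Big[\sum_{h=0}^T \frac{r(s_h,a_h)}H\,\Big|\,s_0=s\Big],\qquad A^\pi=\frac rH+\gamma PV^\pi-V^\pi. \tag{3.1}$$
We have $|A^\pi|\le1$ and $\int A^\pi(s,a)\pi(da|s)=0$ for every $s$.

**Policy Gradients:** The learner is given policies $\pi_\theta$, $\theta\in\mathbb R^d$, with positive densities that are twice differentiable in $\theta$. We write $J(\theta)=J(\pi_\theta)$ and call $\psi_\theta(s,a)=\nabla_\theta\log\pi_\theta(a|s)$ the score. For any policy $\pi$ and any bounded field $\psi:\mathcal S\times\mathcal A\to\mathbb R^d$, define
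$$g(\pi,\psi)=\mathbb E_\pi\sum_{h=0}^T A^\pi(s_h,a_h)\,\psi(s_h,a_h). \tag{3.2}$$
The policy gradient theorem (Sutton et al., 2000) states that $\nabla J(\theta)=g(\pi_\theta,\psi_\theta)$.

**Tilted Policies:** For a function $f:\mathcal S\times\mathcal A\to[-1/2,1/2]$, let
$$\pi^f(da|s)=\big(1+f(s,a)-\bar f(s)\big)\pi(da|s),\qquad \bar f(s)=\int f(s,a)\pi(da|s).$$
This policy can be run without computing $\bar f$. Draw $a$ and $a'$ independently from $\pi(\cdot|s)$. Play $a$ with probability $(1+f(s,a)-f(s,a'))/2$, and play $a'$ otherwise.

## 4 ALGORITHM

The algorithm uses positive constants $G,\Lambda,\kappa$ and an integer $q\ge2$, which are set in Section 5. Let $z_j=\cos((2j-1)\pi/(2q))$, $j\in[q]$, be the Chebyshev nodes. Their Lagrange polynomials are
$$\ell_j(z)=\frac1q+\frac2q\sum_{k=1}^{q-1}\cos(k\arccos z_j)\cos(k\arccos z). \tag{4.1}$$
Let $\alpha\approx0.798$ be the mean absolute value of a standard normal variable.

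Algorithm 1 estimates $g(\pi,\psi)$ when $\|\psi\|_\infty\le2G$. Each probing trajectory favors the actions whose score has a positive inner product with a Gaussian vector, which stays fixed for the whole trajectory. The resulting average $u$ is accurate in every fixed direction, but its Euclidean error grows with $d$. The final projection removes this dependence. It is an $\ell_1$-constrained least squares problem with at most $nH$ variables in expectation.

> **Algorithm 1** $\mathrm{Grad}(\pi,\psi,n)$
>
> 1. For $i=1,\dots,n$:
>    - Draw $\xi_i\sim N(0,I_d)$, and draw $j_i$ uniformly from $[q]$.
>    - Let $f_i(s,a)=\|\psi(s,a)\|\,\mathrm{sign}\langle\psi(s,a),\xi_i\rangle/(4\Lambda G)$.
>    - Run one trajectory of $\pi^{z_{j_i}f_i}$, and let $R_i$ be its last reward.
>    - Set $Y_i=(4\Lambda Gq/\alpha)\,\ell_{j_i}'(0)\,R_i$.
> 2. Set $u=\frac1n\sum_{i}Y_i\xi_i$.
> 3. Run $n$ further trajectories of $\pi$. Let $\mathcal D$ be the set of vectors $\psi(s,a)$ at the pairs they visit.
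> 4. Return the Euclidean projection of $u$ onto $\mathcal K=\Lambda\cdot\mathrm{conv}(\mathcal D\cup-\mathcal D)$.

Next we define an estimator $\mathrm{Diff}(\theta,\theta',n)$ of $\nabla J(\theta')-\nabla J(\theta)$. Put $z^*=\kappa\|\theta'-\theta\|$. If $z^*=0$, it returns $0$. If $z^*>1$, it returns $\mathrm{Grad}(\pi_{\theta'},\psi_{\theta'},n)-\mathrm{Grad}(\pi_\theta,\psi_\theta,n)$. Otherwise, let $\omega(s,a)=\pi_{\theta'}(a|s)/\pi_\theta(a|s)$ be the one-step ratio, and for $z\in[-1,1]$ set
$$f=\frac{\omega-1}{z^*},\qquad \chi=\frac{\omega\psi_{\theta'}-\psi_\theta}{z^*},\qquad \tilde\pi_z=(1+zf)\pi_\theta,\qquad \tilde\psi_z=\frac{\psi_\theta+z\chi}{1+zf}. \tag{4.2}$$
The pair $(\tilde\pi_z,\tilde\psi_z)$ equals $(\pi_\theta,\psi_\theta)$ at $z=0$ and $(\pi_{\theta'},\psi_{\theta'})$ at $z=z^*$. The estimator returns
$$\sum_{j=1}^q\big(\ell_j(z^*)-\ell_j(0)\big)\,\mathrm{Grad}(\tilde\pi_{z_j},\tilde\psi_{z_j},n). \tag{4.3}$$
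The nodes are spread over $[-1,1]$ however small $z^*$ is, while the weights in (4.3) shrink in proportion to $z^*$. This is the source of the variance reduction. In every case, Diff uses at most $2qn$ trajectories.

Algorithm 2, which we call compressed policy gradient (CPG), combines the two estimators. The projection biases each estimate, so a long chain of corrections would accumulate error. CPG therefore arranges the corrections in a binary tree.

> **Algorithm 2** CPG
>
> **Input:** number of epochs $S$, epoch length $m$ (a power of two), step size $\eta$, initial parameter.
>
> 1. For each of the $S$ epochs, starting from the current parameter $\theta_0$:
>    - Set $v_0=\mathrm{Grad}(\pi_{\theta_0},\psi_{\theta_0},m^4)$ and $\theta_1=\theta_0+\eta v_0$.
>    - For $t=1,\dots,m-1$, let $k=k(t)$ be the largest power of two dividing $t$. Set $v_t=v_{t-k}+\mathrm{Diff}(\theta_{t-k},\theta_t,k^4)$ and $\theta_{t+1}=\theta_t+\eta v_t$.
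>    - Pass $\theta_m$ to the next epoch.
> 2. Return $\theta_{\rm out}$, drawn uniformly from the $Sm$ iterates $\theta_0,\dots,\theta_{m-1}$ of all epochs.

## 5 THEORY

Our only condition on the policy class is the first assumption of Xu et al. (2019).

**Assumption 5.1.** There are $G,M>0$ such that $\|\nabla_\theta\log\pi_\theta(a|s)\|\le G$ and $\|\nabla^2_\theta\log\pi_\theta(a|s)\|\le M$ for all $\theta,s,a$.

We do not use their assumptions on the variances of the gradient estimator and the importance weights. We impose one condition on the environment.

**Assumption 5.2.** There is a measure $\nu$ on $\mathcal S$ with $\nu(\mathcal S)\le C$ such that $P(\cdot|s,a)\le\nu$ for all $s,a$.

Necessarily $C\ge1$. The learner knows $C$ but not $\nu$. The assumption allows absorbing states and arbitrarily slow mixing. It holds with $C=k$ in each of the following cases.

- **The MDP has $k$ states.** Take the counting measure.
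- **The MDP has rank $k$,** meaning that the measures $P(\cdot|s,a)$ span a space of dimension $k$. From their compact closure, choose a basis $P_1,\dots,P_k$ of maximal absolute determinant (a barycentric spanner). By Cramer's rule, each $P(\cdot|s,a)$ has coefficients in $[-1,1]$ in this basis. So $\nu=\sum_iP_i$ works.
- **The environment is a partially observed MDP with $k$ latent states,** and the policy reads the current observation. Take the pair of latent state and observation as the state, and let $\nu$ be the sum of the $k$ emission laws. CPG accesses a state only through the policy and its score, so it can still be run.

Throughout, we set
$$\Lambda=40C\log(3H),\qquad \kappa=8\Lambda G+2M/G,\qquad L=2\Lambda G\kappa=16\Lambda^2G^2+4\Lambda M .$$

**Proposition 5.3.** Under Assumption 5.2, every policy satisfies $\mathbb E_\pi\sum_{h=0}^T|A^\pi(s_h,a_h)|\le\Lambda$. If Assumption 5.1 also holds, then $\|\nabla J(\theta)\|\le\Lambda G$ for all $\theta$, and $J(\theta)$ is $L$-smooth.

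For comparison, the smoothness bound for general MDPs is $O((G^2+M)H)$ in our normalization (Yuan et al., 2022). We now state the main result.

**Theorem 5.4.** Suppose Assumptions 5.1 and 5.2 hold. Let
$$q=\lceil\log_2(2m^4H)\rceil,\qquad\sigma=48\Lambda Gq^4,\qquad\eta=\frac1{2q\sigma\kappa}.$$
Then Algorithm 2 uses at most $2qSm^4$ trajectories, and
$$\mathbb E\|\nabla J(\theta_{\rm out})\|^2\le\frac{2}{\eta Sm}+\frac{q\sigma^2}{m^2}.$$

**Remark 5.5.** As in the analysis of SVRPG, the first term is the optimization error and the second is the error of the snapshot gradient. Here both $1/\eta$ and $\sigma$ are polylogarithmic in $H$.

**Corollary 5.6.** Under the same assumptions, let $0<\epsilon\le\Lambda^2G^2$. For suitable $m$ and $S$, Algorithm 2 achieves $\mathbb E\|\nabla J(\theta_{\rm out})\|^2\le\epsilon$ within
$$\tilde O\Big(\frac{C^4G^3(CG^2+M)}{\epsilon^{5/2}}\Big)$$
trajectories.

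For larger $\epsilon$, every parameter meets the target by Proposition 5.3. Table 1 compares the corollary with earlier bounds.

**Table 1:** Trajectories needed for $\mathbb E\|\nabla J\|^2\le\epsilon$ when $J\in[0,1]$ and $G,M=O(1)$, up to logarithms. Only the last row uses Assumption 5.2.

| METHODS | COMPLEXITY |
|---|---|
| SG (Yuan et al., 2022) | $H^2/\epsilon^2$ |
| SVRPG (Xu et al., 2019) | $\mathrm{poly}(H,W)/\epsilon^{5/3}$ |
| DEF-PG (Paczolay et al., 2024) | $\mathrm{poly}(H)/\epsilon^{3/2}$ |
| Trajectory reuse (Montenegro et al., 2026) | $\mathrm{poly}(H,d,W)/\epsilon$ |
| CPG (this paper) | $C^5/\epsilon^{5/2}$ |

CPG differs from the earlier methods in three ways: it runs policies outside the class, it has a larger exponent of $1/\epsilon$, and it restricts the MDP. The next theorem shows that a horizon-free bound must leave the class, must give up the variance-reduced exponents, and must restrict the MDP.

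Call an algorithm *in-class* if it generates each trajectory by some $\pi_\theta$, with $\theta$ chosen in any way before that trajectory begins. A general algorithm may choose each action as any randomized function of everything it has seen. Both kinds observe all states, actions and rewards, and have unlimited computation.

**Theorem 5.7.** Let $c=10^{-6}$. In each case below, there are a policy class with $G=1$, $M=2$ and a family of MDPs such that every algorithm of the stated kind fails on some member of the family.

(i) Let $d\ge17$ be odd and $H\ge d^2$. The MDPs satisfy Assumption 5.2 with $C=4$. An in-class algorithm with at most $d/4$ trajectories has $\mathbb E\|\nabla J(\theta_{\rm out})\|^2>c$.

(ii) Let $H\ge d$. The MDPs satisfy Assumption 5.2 with $C=4$. A general algorithm with at most $d^2/32$ trajectories has $\mathbb E\|\nabla J(\theta_{\rm out})\|^2>c/d$. If it instead outputs an estimate of $\nabla J(0)$, its mean squared error exceeds $c/d$.

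(iii) Let $d=1$ and $H\ge400$, and drop Assumption 5.2. A general algorithm with at most $H/3000$ trajectories has $\mathbb E\|\nabla J(\theta_{\rm out})\|^2>c$.

**Remark 5.8.** After padding with unused parameters, part (i) gives an $\Omega(\min\{d,\sqrt H\})$ lower bound at constant accuracy. It applies to the first four rows of Table 1 and to parameter-space exploration. On the same instances, CPG needs $\mathrm{polylog}(H)$ trajectories.

Part (ii) with $H=d\asymp1/\epsilon$ shows that any bound of the form $\mathrm{polylog}(H,d)/\epsilon^p$ has $p\ge2$. We do not know whether $5/2$ is optimal. For fixed $H$ and $\epsilon\to0$, the earlier bounds are smaller than ours.

## 6 PROOF OF THE MAIN THEORY

### 6.1 PROOF OF MAIN THEORETICAL RESULTS

Theorem 5.4 rests on two error bounds, which are proved in Section 6.2. Both use the assumptions and constants of the theorem and hold for $1\le n\le m^4$.

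**Lemma 6.1.** For every policy $\pi$ and every field with $\|\psi\|_\infty\le2G$,
$$\mathbb E\|\mathrm{Grad}(\pi,\psi,n)-g(\pi,\psi)\|^2\le(16\Lambda Gq^2)^2/\sqrt n\le\sigma^2/\sqrt n .$$

By Theorem 5.7(ii), the rate $1/\sqrt n$ is optimal among bounds that are polylogarithmic in $H$ and $d$.

**Lemma 6.2.** For all $\theta,\theta'\in\mathbb R^d$,
$$\mathbb E\big\|\mathrm{Diff}(\theta,\theta',n)-\big(\nabla J(\theta')-\nabla J(\theta)\big)\big\|^2\le\sigma^2\kappa^2\|\theta'-\theta\|^2/\sqrt n .$$

*Proof of Theorem 5.4.* Fix an epoch and let $e_t=v_t-\nabla J(\theta_t)$. Since $J$ is $L$-smooth and $\eta L\le1/2$,
$$\begin{aligned}J(\theta_{t+1})&\ge J(\theta_t)+\eta\langle\nabla J(\theta_t),v_t\rangle-\frac{L\eta^2}2\|v_t\|^2\\&\ge J(\theta_t)+\frac\eta2\|\nabla J(\theta_t)\|^2-\frac\eta2\|e_t\|^2+\frac\eta4\|v_t\|^2 .\end{aligned}\tag{6.1}$$

Let $\varepsilon_t$ be the error of the estimator called at step $t$. Then $e_0=\varepsilon_0$ and $e_t=e_{t-k(t)}+\varepsilon_t$. Passing from $t$ to $t-k(t)$ deletes the lowest nonzero binary digit of $t$. So $e_t$ is a sum of at most $1+\log_2m\le q$ errors. The error $\varepsilon_0$ occurs in all $m$ sums. For $i\ge1$, the error $\varepsilon_i$ occurs in $e_t$ exactly when $i\le t<i+k(i)$.

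Each call uses fresh trajectories, so Lemmas 6.1 and 6.2 apply conditionally on the past. They give
$$\sum_{t=0}^{m-1}\mathbb E\|e_t\|^2\le q\Big[m\cdot\frac{\sigma^2}{m^2}+\sum_{i=1}^{m-1}k(i)\cdot\frac{\sigma^2\kappa^2\,\mathbb E\|\theta_i-\theta_{i-k(i)}\|^2}{k(i)^2}\Big].$$
By Cauchy–Schwarz, $\|\theta_i-\theta_{i-k}\|^2\le k\eta^2\sum_{t=i-k}^{i-1}\|v_t\|^2$. For a fixed $k$, the intervals $[i-k,i)$ with $k(i)=k$ are disjoint. There are at most $q$ values of $k$. Hence
$$\sum_{t=0}^{m-1}\mathbb E\|e_t\|^2\le\frac{q\sigma^2}m+q^2\sigma^2\kappa^2\eta^2\sum_{t=0}^{m-1}\mathbb E\|v_t\|^2=\frac{q\sigma^2}m+\frac14\sum_{t=0}^{m-1}\mathbb E\|v_t\|^2. \tag{6.2}$$

Sum (6.1) over all steps of all epochs, insert (6.2), and use $0\le J\le1$. This yields
$$\frac\eta2\,Sm\;\mathbb E\|\nabla J(\theta_{\rm out})\|^2\le1+\frac\eta2\cdot\frac{Sq\sigma^2}m,$$
which is the stated bound.

Finally, for each $k\in\{1,2,4,\dots,m/2\}$, an epoch has $m/(2k)$ steps with $k(t)=k$. Its number of trajectories is therefore at most
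$$2m^4+\sum_k\frac m{2k}\cdot2qk^4\le2m^4+\frac{qm^4}7\le2qm^4.\qquad\square$$

*Proof of Corollary 5.6.* We have $q\sigma^2=O(\Lambda^2G^2\log^9(2mH))$. Let $m$ be the smallest power of two with $q\sigma^2/m^2\le\epsilon/2$. Then $m=\tilde O(\Lambda G/\sqrt\epsilon)$ and $1/\eta=\tilde O(L)$. With $S=\lceil4/(\eta m\epsilon)\rceil$, Theorem 5.4 gives accuracy $\epsilon$. The number of trajectories is at most
$$2qm^4+\frac{8qm^3}{\eta\epsilon}=\tilde O\Big(\frac{\Lambda^4G^4}{\epsilon^2}+\frac{\Lambda^3G^3L}{\epsilon^{5/2}}\Big).$$
The second term dominates because $\Lambda G\sqrt\epsilon\le\Lambda^2G^2\le L$. $\square$

*Proof of Theorem 5.7.* All MDPs below have absorbing states *win* and *lose*. The reward is $1$ at *win* and $0$ elsewhere. We let the learner watch each of its $n$ trajectories until absorption, which can only help it.

We use the chain rule for KL and Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. Bounding KL by the $\chi^2$ divergence also gives
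$$\mathrm{KL}\big(\mathrm{Ber}(\tfrac12+\tfrac U4)\,\big\|\,\mathrm{Ber}(\tfrac12+\tfrac{U'}4)\big)\le\tfrac13(U-U')^2\qquad\text{for }|U|,|U'|\le1. \tag{6.3}$$

**The construction for (i) and (ii).** Let $\mathcal X$ be a finite set of contexts. Let $\lambda$ be a probability vector on $\mathcal X$ such that $p_j=|\mathcal X|\lambda_j/H\le1$ for all $j$. Let $I$ be a large integer and $\zeta:[I]\to\{\pm1\}$. The unknown parameters are $\lambda$ and $\zeta$.

The non-absorbing states are the triples $(j,i,e)\in\mathcal X\times[I]\times\{\pm1\}$. We call $b=e\zeta(i)$ the hidden bit of such a state. Let $\nu_b$ be the law of $(j,i,b\zeta(i))$ for independent uniform $j$ and $i$, and let $\rho=(\nu_{+1}+\nu_{-1})/2$.

The actions are $a=\pm1$. From a state with context $j$ and hidden bit $b$, the process moves as follows.

- With probability $1/H$, it is absorbed. It then enters *win* with probability $1/2+b/4$, and *lose* otherwise.
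- Otherwise, the bit is overwritten by $a$ with probability $p_j$. The next state is drawn from $\nu_{b'}$, where $b'$ is the resulting bit.

Every transition law is a mixture of $\nu_{+1}$, $\nu_{-1}$ and two point masses. So the rank is at most $4$, and Assumption 5.2 holds with $C=4$.

In context $j$, the policy is $\pi_\theta(a|s)=(1+ax_j(\theta))/2$. In absorbing states it is uniform. We will choose $x_j$ with $|x_j|,\|\nabla x_j\|,\|\nabla^2x_j\|\le1/2$, which gives $G=1$ and $M=2$.

Let $x_\lambda=\sum_j\lambda_jx_j$. Before absorption, the hidden bit satisfies $\mathbb Eb_{h+1}=\gamma\,\mathbb Eb_h+x_\lambda/H$, so $\mathbb Eb_h=(1-\gamma^h)x_\lambda$. Therefore
$$J(\theta)=\sum_{h\ge0}(1-\gamma)\gamma^{2h+1}\Big(\frac12+\frac{(1-\gamma^h)x_\lambda(\theta)}4\Big)=\text{const}+\beta x_\lambda(\theta),$$
where
$$\beta=\frac{\gamma^3}{4(1+\gamma)(1+\gamma+\gamma^2)}\ge\frac1{84}.$$

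Draw $\zeta$ uniformly at random. Consider an ideal experiment in which $\zeta(i)$ is replaced by a fresh random sign at every step. The real and ideal experiments can be coupled to agree until some index $i$ repeats, which has probability at most $2n^2H^2/I$. We may take $I$ arbitrarily large. All losses below are bounded, since a gradient estimate may first be projected onto the unit ball. So it suffices to prove the claims in the ideal experiment with the constant $\beta^2/32>c$ in place of $c$.

In the ideal experiment, the pairs $(i,e)$ carry no information. The only observation whose conditional law depends on $\lambda$ is the outcome at absorption. If absorption occurs at step $h$, the outcome has conditional law $\mathrm{Ber}(1/2+U/4)$, where
$$U=\sum_{t<h}a_t\,p_{j_t}\prod_{t<t'<h}(1-p_{j_{t'}}) \tag{6.4}$$
is the conditional mean of the hidden bit given the contexts and actions.

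**Part (i).** Take $\mathcal X=[d]$ and
$$x_j(\theta)=\frac1{2d}\sum_{l=1}^d\cos\Big(\sqrt d\,\theta_l+\frac{2\pi jl}d\Big).$$
The required derivative bounds hold. Moreover $\|\nabla x_j\|^2=(1-y_j)/8$, where
$$y_j(\theta)=\frac1d\sum_{l=1}^d\cos\Big(2\sqrt d\,\theta_l+\frac{4\pi jl}d\Big).$$
Parseval's identity gives $\sum_jx_j^2\le1/4$. Since $d$ is odd, $j\mapsto2j$ permutes the residues modulo $d$, so it also gives $\sum_jy_j^2\le1$. Thus at any $\theta$, at most four indices have $y_j\ge1/2$.

Let $\mathbb P_j$ be the law of the experiment when $\lambda$ is the point mass at $j$. Let $\mathbb P_0$ be its law when the bit is never overwritten, so that $U=0$.

Consider a trajectory of $\pi_\theta$, and condition on its contexts and absorption time. For the point mass at $j$, the sum (6.4) is a weighted sum of independent signs of mean $x_j(\theta)$. The weights sum to at most $1$, and each is at most $d/H\le1/d$. Its second moment is therefore at most $x_j(\theta)^2+1/d$. By (6.3) and $n\le d/4$,
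$$\frac1d\sum_j\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le\frac n3\Big(\frac1{4d}+\frac1d\Big)\le\frac18 .$$
The average TV distance is then at most $1/4$, and
$$\frac1d\sum_j\mathbb P_j\big(y_j(\theta_{\rm out})\ge\tfrac12\big)\le\frac4d+\frac14\le\frac12 .$$
When $y_j(\theta_{\rm out})<1/2$, the $j$-th MDP has $\|\nabla J(\theta_{\rm out})\|^2\ge\beta^2/16$. The average risk is thus at least $\beta^2/32$.

**Part (ii).** Take $\mathcal X=[d]\times\{0,1\}$, with $x_{l,0}=\frac12\cos\theta_l$ and $x_{l,1}=\frac12\sin\theta_l$. For $w\in\{0,1\}^d$, let $\lambda$ be uniform on $\{(l,w_l):l\in[d]\}$. These contexts overwrite the bit with probability $2/H$, and the others never do.

Suppose $w$ and $w'$ differ only in coordinate $l$. Let $N_l$ count the steps before absorption with context $(l,0)$ or $(l,1)$. Couple the two hidden bits by using the same coins of bias $2/H$. The bits agree unless a coin fires at one of these steps, so $|U-U'|\le4N_l/H$ for any sequence of actions.

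Given the absorption step $h$, the count $N_l$ is binomial with parameters $h$ and $1/d$. Since $\mathbb Eh\le H$ and $\mathbb Eh^2\le2H^2$, we get $\mathbb EN_l^2\le H/d+2H^2/d^2\le3H^2/d^2$. By (6.3), $\mathrm{KL}(\mathbb P_w\|\mathbb P_{w'})\le16n/d^2\le1/2$. Hence the TV distance is at most $1/2$.

At every $\theta$, the values of $(\partial_lJ)^2$ under $w$ and $w'$ sum to $\beta^2/(4d^2)$. Their expectations at $\theta_{\rm out}$ under the respective laws therefore sum to at least $\beta^2/(8d^2)$. Averaging over $w$ and summing over $l$, as in Assouad's method, gives risk at least $\beta^2/(16d)$.

For estimation, note that $\nabla J(0)=\beta w/(2d)$. For any estimate, the two squared errors in coordinate $l$ sum to at least $\beta^2/(8d^2)$. The same argument gives risk at least $\beta^2/(32d)$.

**Part (iii).** Actions are angles, and $\pi_\theta$ has density $1+\frac12\cos(a-\theta)$ with respect to the uniform law. Let $h_0=\lfloor H/2\rfloor$ and $k=\lfloor\sqrt{h_0/170}\rfloor\ge1$.

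The state records the first $h_0$ actions. Let $Z$ be the average of the corresponding unit complex numbers. After these actions, the process is absorbed, and it enters *win* with probability $\frac12+\frac1{4k}\cos(k\arg Z+\varphi)$. The phase $\varphi\in\{0,\pi/2\}$ is unknown.

At $\theta=0$, we have $\mathbb EZ=1/4$ and $\mathbb E|Z-1/4|^2\le1/h_0$. Also $|\arg Z|\le13|Z-1/4|$. So $\mu=\mathbb E\cos(k\arg Z)\ge1-85k^2/h_0\ge1/2$. By rotation and reflection symmetry,
$$J(\theta)=\gamma^{h_0}\Big(\frac12+\frac\mu{4k}\cos(k\theta+\varphi)\Big).$$
Since $\gamma^{h_0}\ge1/2$, the values of $J'(\theta)^2$ for the two phases sum to at least $1/256$.

By (6.3), each trajectory contributes at most $2/(3k^2)$ to the KL divergence. For $n\le H/3000\le k^2/2$, the TV distance is at most $1/2$. The average risk is then at least $1/1024$. $\square$

### 6.2 PROOF OF TECHNICAL LEMMAS

We first bound the total advantage for an arbitrary reward. Fix a policy $\pi$. For a bounded function $c:\mathcal S\times\mathcal A\to\mathbb R$, define $V^c$ and $A^c$ by (3.1) with $c$ in place of $r/H$. Let
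$$\|c\|_\pi=\sup_sV^{|c|}(s).$$
The next lemma is the only place where Assumption 5.2 is used.

**Lemma 6.3.** Under Assumption 5.2, $\|A^c\|_\pi\le\Lambda\|c\|_\pi$.

*Proof.* By scaling, it suffices to assume $\|c\|_\pi\le1$ and prove $\|A^c\|_\pi\le\Lambda$. Then $V=V^c$ takes values in $[-1,1]$. Fix a starting state. Put $X_h=V(s_h)$ for $h\le T$, put $X_{T+1}=0$, and let $\Delta_h=X_{h+1}-X_h$. All sums below run over $0\le h\le T$.

By (3.1),
$$\mathbb E[\Delta_h\mid s_h,a_h,T\ge h]=A^c(s_h,a_h)-c(s_h,a_h). \tag{6.5}$$
Hence $\mathbb E\sum|A^c(s_h,a_h)|\le1+\Sigma$, where $\Sigma=\mathbb E\sum|\Delta_h|<\infty$. It remains to bound $\Sigma$.

*Step 1: small increments can be typical only near a few values.* Let $\mathcal Y\subset[-1,1]$ consist of $0$ and the quantiles
$$\min\{y:\nu(V\le y)\ge i/2\},\qquad i=1,\dots,\lfloor2\nu(\mathcal S)\rfloor .$$
Then $|\mathcal Y|\le3C$, and $\nu(V\in B)\le1/2$ for every interval $B$ disjoint from $\mathcal Y$.

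Let $\delta(x)$ be the distance from $x$ to $\mathcal Y$. The open interval of radius $\delta(X_h)$ around $X_h$ misses $\mathcal Y$, and in particular misses $0$. By Assumption 5.2, $X_{h+1}$ falls in this interval with conditional probability at most $1/2$. Therefore
$$\mathbb E\sum\delta(X_h)\le2\Sigma. \tag{6.6}$$

*Step 2: a potential that is strongly curved near those values.* Define $\phi$ by $\phi(0)=\phi'(0)=0$ and $\phi''(x)=1/(|x|+1/H)$. Let $\Phi(x)=\sum_{y\in\mathcal Y}\phi(x-y)$. Since $|\phi'(x)|=\log(1+H|x|)$, on $[-1,1]$ we have
$$|\Phi'|\le D:=3C\log(3H),\qquad\Phi''(x)\ge\frac1{\delta(x)+1/H}.$$
Put $Z_h=\delta(X_h)+|\Delta_h|+1/H$. Since $\delta$ is $1$-Lipschitz, $\Phi''\ge1/Z_h$ between $X_h$ and $X_{h+1}$. Taylor's formula gives
$$\frac{\Delta_h^2}{2Z_h}\le\Phi(X_{h+1})-\Phi(X_h)-\Phi'(X_h)\Delta_h .$$
Summed over $h$, the first two terms on the right telescope to $\Phi(0)-\Phi(X_0)\le D$. The advantage has mean zero given $s_h$, so by (6.5) the last term contributes $\mathbb E\sum\Phi'(X_h)c(s_h,a_h)\le D$. Thus
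$$\mathbb E\sum\Delta_h^2/Z_h\le4D. \tag{6.7}$$

*Step 3: conclusion.* By (6.6) and $\mathbb E(T+1)=H$, we have $\mathbb E\sum Z_h\le3\Sigma+1$. Cauchy–Schwarz and (6.7) give $\Sigma^2\le4D(3\Sigma+1)$. It follows that $\Sigma\le12D+1/3\le\Lambda-1$. $\square$

Iterating this lemma controls all derivatives of the performance in policy space.

**Lemma 6.4.** Under Assumption 5.2, for every policy $\pi$ there are $k$-linear forms $\mathcal M_k$, $k\ge0$, on bounded functions such that
$$|\mathcal M_k(f_1,\dots,f_k)|\le\Lambda^k\prod_{i}\|f_i\|_\infty,\qquad\mathcal M_1(f)=\mathbb E_\pi\sum_{h=0}^TA^\pi(s_h,a_h)f(s_h,a_h),$$
and $J(\pi^f)=\sum_{k\ge0}\mathcal M_k(f,\dots,f)$ whenever $\|f\|_\infty<1/\Lambda$.

*Proof.* Write $J^c(\pi')=\mathbb E_{\pi'}\sum_{h\le T}c(s_h,a_h)$. Define the action-independent reward
$$(\mathcal T_fc)(s)=\int f(s,a)A^c(s,a)\,\pi(da|s).$$
Lemma 6.3 gives $\|\mathcal T_fc\|_\pi\le\Lambda\|f\|_\infty\|c\|_\pi$.

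The performance difference identity (Kakade and Langford, 2002) states that $J^c(\pi')-J^c(\pi)=\mathbb E_{\pi'}\sum_{h\le T}A^c(s_h,a_h)$. Since $A^c(s,\cdot)$ has mean zero under $\pi$, its mean under $\pi^f$ is $(\mathcal T_fc)(s)$. Hence
$$J^c(\pi^f)=J^c(\pi)+J^{\mathcal T_fc}(\pi^f).$$
Start from $c_0=r/H$, which has $\|c_0\|_\pi\le1$, and apply this identity $K$ times:
$$J(\pi^f)=\sum_{k<K}J^{\mathcal T_f^kc_0}(\pi)+J^{\mathcal T_f^Kc_0}(\pi^f).$$
An action-independent reward satisfies $\|c\|_\infty\le\|c\|_\pi$. So the last term is at most $H(\Lambda\|f\|_\infty)^K$ in absolute value, and it tends to zero. The forms $\mathcal M_k(f_1,\dots,f_k)=J^{\mathcal T_{f_1}\cdots\mathcal T_{f_k}c_0}(\pi)$ have all the stated properties. $\square$

In particular, for every policy $\pi$, bounded field $\psi$ and vector $w$,
$$\langle g(\pi,\psi),w\rangle=\frac{d}{dt}J\big(\pi^{t\langle\psi,w\rangle}\big)\Big|_{t=0}. \tag{6.8}$$

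**Lemma 6.5.** Suppose Assumptions 5.1 and 5.2 hold and $0<z^*\le1$ in (4.2). For every $z\in[-1,1]$, $\tilde\pi_z$ is a policy and $\|\tilde\psi_z\|_\infty\le2G$. Moreover, on this interval
$$g(\tilde\pi_z,\tilde\psi_z)=\sum_{k\ge0}g_kz^k\qquad\text{with}\quad\|g_k\|\le2\Lambda G\,2^{-k}.$$

*Proof.* Let $\Delta=\|\theta'-\theta\|\le1/\kappa$. Then $|\log\omega|\le G\Delta\le1$, so $|\omega-1|\le2G\Delta$. Also $\|\omega\psi_{\theta'}-\psi_\theta\|\le(2G^2+M)\Delta$. By the choice of $\kappa$,
$$\|f\|_\infty\le\frac1{4\Lambda},\qquad\|\chi\|_\infty\le\frac G2 .$$
The functions $f$, $\psi_\theta$ and $\chi$ all have mean zero under $\pi_\theta(\cdot|s)$. So $\tilde\pi_z=\pi_\theta^{zf}$ is a policy, and $\tilde\psi_z$ has mean zero under it. Furthermore $\|\tilde\psi_z\|_\infty\le(3G/2)/(3/4)=2G$.

Fix a unit vector $w$, and let $h_z=\langle\psi_\theta+z\chi,w\rangle$. Tilting $\tilde\pi_z$ by $t\langle\tilde\psi_z,w\rangle$ gives the policy $\pi_\theta^{zf+th_z}$. Apply (6.8) at $\tilde\pi_z$, and expand by Lemma 6.4 at $\pi_\theta$. The series converges absolutely for small $t$, so
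$$\langle g(\tilde\pi_z,\tilde\psi_z),w\rangle=\sum_{k\ge0}z^k\sum_{i=0}^k\mathcal M_{k+1}(\underbrace{f,\dots,f}_{i},h_z,\underbrace{f,\dots,f}_{k-i}).$$
After expanding $h_z$, the coefficient of $z^k$ is linear in $w$. Its absolute value is at most
$$(k+1)4^{-k}\Lambda G+k\,4^{-(k-1)}\frac{\Lambda G}2=(3k+1)4^{-k}\Lambda G\le2\Lambda G\,2^{-k}.\qquad\square$$

*Proof of Proposition 5.3.* The first claim is Lemma 6.3 with $c=r/H$. Together with (3.2), it gives $\|\nabla J\|\le\Lambda G$.

For smoothness, let $z^*=\kappa\|\theta'-\theta\|>0$. If $z^*\le1$, Lemma 6.5 gives
$$\|\nabla J(\theta')-\nabla J(\theta)\|\le\sum_{k\ge1}\|g_k\|(z^*)^k\le2\Lambda Gz^* .$$
If $z^*>1$, the bound $2\Lambda Gz^*$ follows from $\|\nabla J\|\le\Lambda G$. Finally, $2\Lambda Gz^*=L\|\theta'-\theta\|$. $\square$

We also need the following standard consequence of Chebyshev interpolation.

**Lemma 6.6.** For $j\in[q]$ and $z\in[0,1]$, we have $|\ell_j'(0)|\le q$ and $|\ell_j(z)-\ell_j(0)|\le2qz$. If $F(z)=\sum_kc_kz^k$ with $\|c_k\|\le B2^{-k}$, then
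$$\Big\|F'(0)-\sum_j\ell_j'(0)F(z_j)\Big\|\le2q^2B2^{-q},$$
$$\Big\|F(z)-F(0)-\sum_j\big(\ell_j(z)-\ell_j(0)\big)F(z_j)\Big\|\le6q^2B2^{-q}z .$$

*Proof.* We have $|\cos(k\arccos z)-\cos(k\arccos0)|\le k\arcsin z$. By (4.1), $|\ell_j(z)-\ell_j(0)|\le q\arcsin z$, which implies both bounds on the weights.

Both formulas are exact for polynomials of degree less than $q$. So we may replace $F$ by its tail $E(z)=\sum_{k\ge q}c_kz^k$. The tail satisfies $E(0)=E'(0)=0$ and $\|E(z)\|\le2B2^{-q}|z|$ on $[-1,1]$. The triangle inequality finishes the proof. $\square$

*Proof of Lemma 6.1.* Write $g=g(\pi,\psi)$, and let $\hat g$ be the output of Algorithm 1. Put $b=6\Lambda Gq^2$. Lemma 6.6 shows that $|Y_i|\le b$.

*Step 1: the probes are nearly unbiased.* Condition on $\xi_i$. Since $\|f_i\|_\infty\le1/(2\Lambda)$, Lemma 6.4 shows that $z\mapsto J(\pi^{zf_i})$ satisfies the hypothesis of Lemma 6.6 with $B=1$. The last reward of a trajectory is an unbiased estimate of the performance. Therefore
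$$\mathbb E[Y_i\mid\xi_i]=\frac{4\Lambda G}\alpha\mathcal M_1(f_i)+e(\xi_i),\qquad|e(\xi_i)|\le2b\,2^{-q}\le\frac b{\sqrt n}.$$
By rotation invariance, $\mathbb E[\xi_i\|x\|\,\mathrm{sign}\langle x,\xi_i\rangle]=\alpha x$ for every $x\in\mathbb R^d$. Fubini's theorem then gives $\mathbb E[\xi_i\mathcal M_1(f_i)]=\alpha g/(4\Lambda G)$. Also $\mathbb E|\langle\xi_i,w\rangle|\le1$ for every unit vector $w$. Hence
$$\|\mathbb Eu-g\|\le b/\sqrt n. \tag{6.9}$$

*Step 2: the noise is small on the observed scores.* Let $\Xi=\max_{x\in\mathcal D}|\langle u-g,x\rangle|$. The set $\mathcal D$ is independent of the probes, so we may condition on it.

Let $\varsigma_i$ be independent random signs. For $\|x\|\le2G$ and any real $t$,
$$\mathbb E e^{t\varsigma_iY_i\langle\xi_i,x\rangle}=\mathbb E\cosh\big(tY_i\langle\xi_i,x\rangle\big)\le\mathbb E\cosh\big(tb\langle\xi_i,x\rangle\big)\le e^{t^2(2Gb)^2/2}.$$
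Symmetrization and the sub-Gaussian maximal inequality give
$$\mathbb E\Big[\max_{x\in\mathcal D}|\langle u-\mathbb Eu,x\rangle|\,\Big|\,\mathcal D\Big]\le4Gb\sqrt{2\log(2|\mathcal D|)/n}.$$
We have $\mathbb E|\mathcal D|\le nH$ and $\log(2nH)\le q$. By Jensen's inequality and (6.9),
$$\mathbb E\,\Xi\le8Gb\sqrt{q/n}. \tag{6.10}$$

*Step 3: the gradient is close to $\mathcal K$.* For one trajectory of $\pi$, let $\Gamma=\sum_{h\le T}|A^\pi(s_h,a_h)|$. Lemma 6.3 gives $\mathbb E\Gamma\le\Lambda$. It also bounds the conditional mean of the terms after any given step by $\Lambda$. Since $|A^\pi|\le1$, expanding the square yields $\mathbb E\Gamma^2\le2\Lambda(1+\Lambda)\le4\Lambda^2$.

Let $\bar\Gamma$ and $\tilde g$ be the averages of $\Gamma$ and of $\sum_{h\le T}A^\pi(s_h,a_h)\psi(s_h,a_h)$ over the $n$ trajectories that define $\mathcal D$. These quantities appear only in the analysis. We have $\mathbb E\tilde g=g$ and $\mathbb E\|\tilde g-g\|^2\le16\Lambda^2G^2/n$.

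Moreover, $\tilde g\in\bar\Gamma\cdot\mathrm{conv}(\mathcal D\cup-\mathcal D)$. Thus $\mathrm{dist}(\tilde g,\mathcal K)\le2G(\bar\Gamma-\Lambda)_+$, whose second moment is at most $4G^2\,\mathrm{Var}(\bar\Gamma)\le16\Lambda^2G^2/n$. Combining the two bounds,
$$\mathbb E\,\mathrm{dist}(g,\mathcal K)^2\le64\Lambda^2G^2/n. \tag{6.11}$$

*Step 4: projection.* Let $g^*$ be the point of $\mathcal K$ closest to $g$. Expanding $\|u-\hat g\|^2\le\|u-g^*\|^2$ gives
$$\|\hat g-g\|^2\le\|g^*-g\|^2+2\langle u-g,\hat g-g^*\rangle\le\mathrm{dist}(g,\mathcal K)^2+4\Lambda\Xi .$$
By (6.10) and (6.11),
$$\mathbb E\|\hat g-g\|^2\le\frac{64\Lambda^2G^2}n+\frac{192\Lambda^2G^2q^{5/2}}{\sqrt n}\le\frac{(16\Lambda Gq^2)^2}{\sqrt n}.\qquad\square$$

*Proof of Lemma 6.2.* Let $\sigma_0=16\Lambda Gq^2$, so that $\sigma=3q^2\sigma_0$. We show that the root mean squared error is at most $\sigma z^*n^{-1/4}$.

The case $z^*=0$ is trivial. If $z^*>1$, Lemma 6.1 bounds the root mean squared error by $2\sigma_0n^{-1/4}$, which suffices.

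Let $0<z^*\le1$ and $F(z)=g(\tilde\pi_z,\tilde\psi_z)$. The target is $F(z^*)-F(0)$. By Lemma 6.5, Lemma 6.1 applies to every call in (4.3), and Lemma 6.6 applies to $F$ with $B=2\Lambda G$. The absolute values of the weights in (4.3) sum to at most $2q^2z^*$. By Minkowski's inequality, the root mean squared error is at most
$$2q^2z^*\sigma_0n^{-1/4}+12q^2\Lambda G\,2^{-q}z^*\le3q^2\sigma_0z^*n^{-1/4},$$
where we used $2^{-q}\le n^{-1/4}$. $\square$

## 7 CONCLUSIONS

We showed that in MDPs with dominated transitions, which include all low-rank MDPs, a stationary point of any smooth policy class can be found without a critic. The number of trajectories is polylogarithmic in the horizon and independent of the number of parameters. No method that runs only policies from the class has this property.

The contribution is theoretical. We ran no experiments and did not optimize the constants or logarithmic factors. Two questions remain open: the optimal exponent of $1/\epsilon$, which lies between $2$ and $5/2$, and the optimal dependence on $C$.
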